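# A single temperature step makes layered Boltzmann machines universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-optimal networks (EON) rest on the premise that equilibrium limits Boltzmann machines, and that layers with separate temperatures allow descriptors close to the Kolmogorov complexity of the problem. We prove a precise form of this premise for the sampled version of the architecture: a chain of softmax layers with symmetric couplings, in which each layer passes on one sampled unit. The inputs are $D$ bits.

If all temperatures are equal, the inner product modulo 2 needs $2^{D/4}$ centroids at any depth. For every other temperature profile, suitable weights make the steady state approximate any randomized program whose code and memory fit into a constant fraction of the depth. The widths beyond the second layer are bounded in terms of the largest relative temperature step $\tau\le1$ alone. Convergence from any state takes a number of sweeps polynomial in the depth, the running time and the inverse error, multiplied by $\tau^{-2}\log(2/\tau)$. At these widths the exponent 2 cannot be improved in general.

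For two fixed distinct rational temperatures, the minimal descriptor length equals the randomized space-bounded Kolmogorov complexity, up to a constant factor and an additive $O(D^3)$. Unless the polynomial hierarchy collapses, neither equilibrium Boltzmann machines on arbitrary graphs nor deterministic EON with a margin always come within a polynomial of this bound. The results concern representation and inference, not training.

## 1 Introduction

Every classifier is a description of a rule. The length of this description sets the cost of storing the model and bounds the amount of data needed to identify it. The natural benchmark is Kolmogorov complexity, the length of the shortest program for the rule. A feedforward network has no evident way to meet this benchmark. It spends new parameters on each step of a computation, whereas a program reuses its instructions and its memory.

Bassetti, Pospíšil, Groom, O'Kane and Horenko [1] proposed EON as a route to short descriptions. They regard the equilibrium assumption as one of the main bottlenecks of Boltzmann machines. They remove it by giving each layer its own entropy coefficient $\epsilon_n$, which acts as a temperature. On synthetic problems they observe descriptor lengths close to the smallest sufficient number of parameters. Their theorems address solvability and the cost of an iteration. They leave open what unequal temperatures add to a Boltzmann machine, and how short its descriptor can be in general.

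We answer both questions for the stochastic machine of which EON is the mean-field version. In this machine a layer communicates one unit drawn from its softmax distribution, in place of the whole distribution.

### 1.1 Energy-based models out of equilibrium

The classical Boltzmann machine [2] has one temperature, so its steady state is a Gibbs distribution. The limits of such models have been studied in complexity theory [3, 4]. Two temperatures allow a steady heat flow, which can drive directed motion, as in Feynman's ratchet [5]. Bennett's Brownian computers [6] turn a small thermodynamic bias into computation, by consuming fuel and releasing waste. Logic gates have been built from heat engines [7, 8], and networks driven by reservoirs can compute with their steady states [9].

The closest result is due to Stahl, Lake and Khemani [10]. They show that a static Hamiltonian in contact with two heat baths can simulate general local stochastic dynamics. Their construction couples leader spins at one temperature to follower spins at another, throughout the system. The two-copy encoding of Section 2.5 is a form of this mechanism. By itself, it supplies irreversibility only where neighbouring temperatures differ. Here the temperature profile is prescribed, all bonds but one may be in detailed balance, and the remaining difference may be arbitrarily small.

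For binary inputs, we obtain:

1. a dichotomy between constant profiles and all other profiles (Theorem 2.9);
2. a lower bound on the convergence time that matches in $\tau$ up to logarithms (Theorem 2.10);
3. the optimal descriptor length at two fixed temperatures, up to a constant factor and $O(D^3)$ (Theorem 2.11);
4. a conditional separation from equilibrium machines on any graph and from deterministic EON with a margin (Theorem 2.12).

## 2 Results

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$. Logarithms are natural. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change from line to line. For $y>0$, $\lfloor y\rfloor_e$ is the largest integer power of $e$ not exceeding $y$. For even $D$ we put
$$\mathrm{IP}(x)=\sum_{d=1}^{D/2}x_d\,x_{D/2+d}\bmod 2 .$$
The external results that we use are stated in Section 3.

### 2.2 Formulation

**Inputs, outputs and architecture.** A *machine* has layers $n=1,\dots,N+1$. Layer $n$ has a temperature $\epsilon_n>0$ and a state $z_n\in[K_n]$, its active unit. For an input $x\in\{0,1\}^D$ the energy is
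$$E_x(z)=b_x(z_1)+\sum_{n=1}^N A_n(z_n,z_{n+1}),\qquad b_x(k)=\sum_{d=1}^D w_d\,(x_d-S_{d,k})^2 .$$
Here $w$ is a probability vector of feature weights, the columns of $S$ are the centroids, and the $A_n$ are real matrices.

An update of layer $n$ redraws $z_n$ with probability proportional to $\exp(-E_x(z)/\epsilon_n)$. A *sweep* updates the odd layers and then the even layers. All transition probabilities of a sweep are positive, so there is a unique steady state.

Each unit of the last layer carries a label, 0 or 1. We write $P(x)$ for the steady-state probability of label 1. The machine *computes* $f:\{0,1\}^D\to\{0,1\}$ if $|P(x)-f(x)|\le1/4$ for all $x$.

**Relation to EON.** With fixed feature weights, inference in EON minimizes
$$\langle b_x,\gamma_{(1)}\rangle+\sum_{n=1}^N\gamma_{(n)}^{\mathsf T}A_n\gamma_{(n+1)}+\sum_{n=1}^{N+1}\epsilon_n\langle\gamma_{(n)},\log\gamma_{(n)}\rangle \tag{1}$$
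over probability vectors $\gamma_{(n)}$. Our update is the softmax coordinate step for (1), followed by the drawing of one unit.

In [1] the couplings have the form $-\delta_n\log\theta^{(n)}$ with stochastic $\theta^{(n)}$. This is no restriction. Put $\phi_{N+1}=0$ and
$$\phi_n(i)=-\delta_n\log\sum_j e^{-(A_n(i,j)+\phi_{n+1}(j))/\delta_n}.$$
The matrices $A_n(i,j)+\phi_{n+1}(j)-\phi_n(i)$ have the required form. They change the energy only by a bias on the first layer. On binary inputs $b_x(k)$ is affine in $x$, so one extra constant feature can absorb this bias.

**Temperature steps.** *Bond* $n$ joins layers $n$ and $n+1$. The warmer of the two is its *hot end* and the other is its *cold end*, with ties broken arbitrarily. Let $\alpha_n\ge1$ be the ratio of their temperatures, and let
$$\tau=\min\{1,\ \max_n\alpha_n-1\}.$$
Thus $\tau=0$ exactly at equilibrium.

**Programs.** Fix a one-tape universal Turing machine with fair coins, which simulates each fixed machine with constant-factor space overhead and polynomial time overhead. A *program* must halt almost surely on every $x\in\{0,1\}^D$, with label 0 or 1. We write $\pi(x)$ for its probability of label 1, and $T\ge1$ for a bound on its expected running time.

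The *size* $s$ of a program is the largest number of tape cells it uses, including those that hold the program and $x$. Define $\mathrm{KS}(f)$ as the least size of a program with $|\pi(x)-f(x)|\le1/3$ for all $x$. This is a randomized version of the space-bounded Kolmogorov complexity of [11].

**Descriptor length.** A machine with rational parameters is written as a list of the distinct numbers that occur in it, followed by $D$, the widths, the labels, and the position in the list of every parameter. Numerators, denominators and all other integers are written in self-delimiting binary. The total number of bits is the *descriptor length* $\ell$. It is at least the number of parameters.

### 2.3 Machines at and near equilibrium

The first lemma uses a sign-rank argument, as is done for nearest-neighbour classifiers in [12].

**Lemma 2.1 (Equilibrium: collapse of depth).** *If all temperatures equal $\epsilon$, there are $c_k,c_k'\ge0$, independent of $x$, such that*
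$$P(x)=\frac{\sum_{k=1}^{K_1}c_k\,e^{-b_x(k)/\epsilon}}{\sum_{k=1}^{K_1}(c_k+c'_k)\,e^{-b_x(k)/\epsilon}}. \tag{2}$$
*If moreover $|P(x)-\mathrm{IP}(x)|<1/2$ for all $x$, then $K_1\ge2^{D/4}$.*

*Proof.* Every update preserves the distribution proportional to $e^{-E_x/\epsilon}$. Summing over $z_2,\dots,z_{N+1}$ separately for the two labels gives (2).

The sign of $P(x)-1/2$ is that of $\sum_k(c_k-c_k')e^{-b_x(k)/\epsilon}$. Each term is a function of the first half of $x$ times a function of the second half. As a matrix indexed by the two halves, the sum therefore has rank at most $K_1$. Its sign pattern is a Hadamard matrix of order $2^{D/2}$, and Forster's theorem gives the bound. ∎

The variance estimate in the next proof is a weak form of the heat-capacity bound of Reeb and Wolf [13].

**Lemma 2.2 (Sensitivity of softmax to temperature).** *For $v\in\mathbb R^K$ and $\lambda\ge1/2$,*
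$$\mathrm{KL}\big(\mathrm{softmax}(\lambda v)\,\|\,\mathrm{softmax}(v)\big)\le2(\lambda-1)^2(2+\log K)^2 .$$

*Proof.* If $k$ is drawn from a distribution $p$ on $[K]$, then $\Pr(-\log p_k>\log K+y)\le e^{-y}$. Hence $\mathbb E(\log p_k)^2\le(2+\log K)^2$. For $p=\mathrm{softmax}(\mu v)$ this gives
$$\mu^2\,\mathrm{Var}_p(v)\le(2+\log K)^2.$$
The derivative of $\mathrm{KL}(p\,\|\,\mathrm{softmax}(v))$ with respect to $\mu$ is $(\mu-1)\mathrm{Var}_p(v)$. Integrate from 1 to $\lambda$, using $\mu^{-2}\le4$. ∎

### 2.4 Computation from an arbitrary initial state

A steady state has no memory of its initialization, so the computation must be able to restart itself. We first arrange this in an auxiliary model with irreversible rules.

**The sensor.** Let $\Lambda_0$ consist of the $8D$ symbols
$$(d,\sigma,\chi,r)\in[D]\times\{\pm1\}\times\{0,1\}^2.$$
For an integer $B\ge0$, define the distribution
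$$g_x(d,\sigma,\chi,r)\ \propto\ \exp\big(\sigma(2x_d-1)-Br\big). \tag{3}$$
Under $g_x$ the index $d$ is uniform, and $\sigma=2x_d-1$ with probability $e^2/(1+e^2)$. The bit $\chi$ is an independent fair coin. The reset flag $r$ is independent of the rest and equals 1 with probability $p=1/(1+e^B)$.

**One-way systems.** A *one-way system* has cells $n=1,\dots,N$ with values $a_n$ in finite alphabets $\Lambda_n$, and local rules $F_n$. In one *tick*, a uniformly random cell $n$ receives the value $F_n(a_{n-1},a_n,a_{n+1})$. Here $a_0$ is a fresh sample from $g_x$, and $a_{N+1}$ is the only element of an alphabet $\Lambda_{N+1}$. Each value of cell $N$ carries a label.

The system *settles to $\pi$ within $\eta$ in $H$ ticks* if, for every $x$, every initial state and every fixed number of ticks that is at least $H$, the probability of label 1 is within $\eta$ of $\pi(x)$.

**Lemma 2.3 (Self-resetting computation).** *Consider a program of size $s$ and expected running time at most $T$. Let $0<\eta<1/2$ and $N\ge C(s+\log(1/\eta))$. There is a one-way system with*
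$$|\Lambda_1|\le CD,\qquad |\Lambda_n|\le C\ \ (n\ge2),\qquad B\le C\log(NT/\eta),$$
*which settles to $\pi$ within $\eta$ in $H\le(NT/\eta)^C$ ticks.*

*Proof.* **One run.** Consider a Turing machine on the cells $1,\dots,N$, with marked end cells, whose head moves by one cell at each step. Its initial tape contains the program, and its head starts at cell $N-1$. The symbol in cell 1 is a pointer in $[D]$, which the head can increment and test for the value $D$. Each visit to cell 1 uses a new sensor sample, and reveals $\sigma$, $\chi$ and whether $d$ equals the pointer.

The machine estimates each $x_d$ by a majority vote over $O(\log(D/\eta))$ matching samples. All estimates are correct with probability at least $1-\eta/5$. It then runs the program with the coins $\chi$, writes the label in cell $N$, and stops. This fits on the tape and takes at most $(NT)^C$ steps in expectation. By Markov's inequality there is an integer $T_1\le(NT/\eta)^C$ such that the run takes at most $T_1-N$ steps with probability at least $1-\eta/5$.

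Set
$$B=\lceil\log(5T_1/\eta)\rceil,\qquad T_2=2\lceil p^{-1}\log(5/\eta)\rceil.$$

**The rules.** A cell holds a tape symbol, a message and a phase bit. A message is empty, or is "reset", or is a control state addressed to one neighbour. When a cell *fires*, it flips its phase, erases its message, and then applies the first applicable rule below.

- If its left neighbour shows "reset" (for cell 1, if $r=1$), it restores its initial tape symbol and shows "reset". In place of "reset", cell $N$ addresses the initial control state to cell $N-1$.
- If a control state is addressed to it, it performs the corresponding step of the Turing machine and posts the resulting message, if any. The left neighbour has priority.

The order of firings is set by edge reversal [14]. The edge between cells $n$ and $n+1$ belongs to $n$ if their phases agree, and to $n+1$ otherwise. A selected cell fires if it owns all its edges, and otherwise keeps its value.

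**Heights.** Assign integer heights $h_n$ so that initially $h_1=0$, and the owner of each edge is lower by one than the other endpoint. This is possible for any phases, because the cells form a path. Initially $|h_n|\le n-1$. A firing raises the height of the cell by 2.

The value that cell $n$ takes at height $h$ is a fixed function of its value at height $h-2$ and of its neighbours' values at height $h-1$. For cell 1 it also depends on a sample $\omega_h$. The phases do not depend on the samples, so $\omega_2,\omega_4,\dots$ are independent of each other and of the evolution of the heights.

A lowest cell owns its edges, so each tick causes a firing with probability at least $1/N$. After $k$ firings, $h_N\ge2k/N-2N$. Put
$$H=\lceil5N^2(T_1+T_2+2N)/\eta\rceil.$$
By Markov's inequality, after $H$ or more ticks we have $h_N\ge T_1+T_2$ with probability at least $1-\eta/5$.

**The last reset.** Condition on $h_N=h\ge T_1+T_2$. Let $h_0$ be the largest height at most $h$ whose sample has $r=1$. The probability that $h_0$ does not exist, or exceeds $h-T_1$, is at most
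$$(1-p)^{T_2/2}+pT_1\le2\eta/5.$$

Otherwise the reset reaches cell $n$ at height $h_0+n-1$, which is above the initial height of that cell. The tape symbols and messages along this diagonal are prescribed. Everything above the diagonal depends only on them and on later samples. Up to height $h$, it is a fresh run of the Turing machine, whose $i$-th step occurs at height $h_0+N-1+i$.

Conditioning on the reset flags does not change the law of this run. Except with probability $2\eta/5$, it reads $x$ correctly and finishes by height $h$. The errors sum to $\eta$. ∎

### 2.5 Machines with a temperature step

We now realize a one-way system inside a machine with any prescribed non-constant profile. On a bond with equal temperatures, every move can be undone as easily as it is made. We therefore let each computational step leave a *waste bit*, and allow the step to be undone only in the presence of waste. The waste diffuses to one bond with unequal temperatures, where a heat engine erases it.

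**Parameters.** Let $m$ be a bond with the largest temperature ratio, and put $\alpha=\alpha_m\ge1+\tau$. Fix a one-way system, $H\ge1$ and $0<\eta<1/2$. Put
$$W=\sum_{n=1}^{N+1}|\Lambda_{n-1}||\Lambda_n|\ge N.$$
Let $G$ be the least integer power of $e$ above $C_0WH/\eta$. The absolute constant $C_0$ is chosen last, and the constants in the error estimates do not depend on it. Set
$$L=\Big\lceil\frac{40}{\tau}\log\frac2\tau\Big\rceil,\quad \rho_1=\lfloor\tau G^{-10}\rfloor_e,\quad \rho_2=\lfloor\tau G^{-12}/L\rfloor_e,\quad \rho_3=G^{-6}\rho_2,\quad \rho_4=\rho_2^3 .$$
These choices satisfy
$$\tau^{-1}\le L\le C\tau^{-2},\qquad \rho_2\le\rho_1,\qquad (L+1)\rho_2\le1,\qquad G^{-\tau L}\le\rho_1^2. \tag{4}$$

**Layers.** Extend cell $n$ to $y_n=(a_n,u_n)$, where $u_n\in\{0,1\}$ is its waste bit, and fix $u_0=u_{N+1}=0$. A unit of layer $n$ consists of a copy of $y_{n-1}$ and a copy of $y_n$. Thus cell $n$ is stored at both ends of bond $n$. The two ends of bond $m$ also store a copy each of a *motor position* $j\in\{0,\dots,L\}$. A unit of the last layer has the label of its copy of $a_N$.

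**Couplings.** Put
$$A_n=-\max(\epsilon_n,\epsilon_{n+1})\log\nu_n,$$
with weights $\nu_n$ defined as follows. Let $(a,u)$ be the copy of cell $n$ at the cold end and $(a',u')$ its copy at the hot end. The neighbours $y_{n-1}$ and $y_{n+1}$ are read from layers $n$ and $n+1$.

| Case | Condition | $\nu_n$ |
|---|---|---|
| agreement | $(a',u')=(a,u)$ | $1$ |
| diffusion | $a'=a$, $\ u'\ne u$, $\ u_{n-1}\ne u_{n+1}$ | $\rho_2$ |
| work | $a'=F_n(a_{n-1},a,a_{n+1})\ne a$, $\ u=0$, $\ u'=1$ | $\rho_3$ |
| forbidden | all other cases | $\rho_4$ |

On bond $m$, let $j$ and $j'$ be the cold and hot copies of the motor position. Multiply the weight by $1$ if $j'=j$, by $G^{-1}$ if $j'=j+1$, and by $\rho_4$ otherwise. There is one exception, called *disposal*:
$$\nu_m=\rho_1\quad\text{if}\quad j=L,\ \ j'=0,\ \ a'=a,\ \ u\ne u'=u_{m-1}=u_{m+1}.$$

**Input layer.** Take $w_d=1/D$. For a unit with sensor symbol $(d,\sigma,\chi,r)$, let the centroid have $d$-th coordinate $\frac12+\sigma D\epsilon_1$ and all other coordinates $\frac12$. Add $\epsilon_1Br$ to its row of $A_1$. Then
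$$b_x=\tfrac14+D\epsilon_1^2-\epsilon_1\sigma(2x_d-1).$$
These two terms contribute exactly the factor (3) to updates of layer 1, and they do not affect updates of layer 2.

**The reduced sweep.** In each half of a sweep, every cell is rewritten by exactly one end of its bond. We call the most recent copy the *current value*, and likewise for the motor. Initially the current values are those in the even layers. The current values after successive sweeps form a Markov chain. We compare it with the following *reduced sweep*.

1. The motor makes two half-steps, in the order in which the ends of bond $m$ are updated.
   - *Hot half-step.* If $j<L$, then $j$ increases by one with probability $p_+=1/(1+G)$. If $j=L$ and $u_{m-1}=u_{m+1}\ne u_m$, a disposal occurs with probability $\rho_1/(1+\rho_1)$. It flips $u_m$ and sets $j=0$.
   - *Cold half-step.* If $j>0$, then $j$ decreases by one with probability $p_-=1/(1+G^\alpha)$. If $j=0$ and $u_{m-1}=u_m=u_{m+1}$, a reversed disposal occurs with probability $\rho_1^\alpha/(1+\rho_1^\alpha)$. It flips $u_m$ and sets $j=L$.

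2. Independently of the past, at most one of the following events is drawn.
   - An *exchange at $n$*, with probability $\rho_2+\rho_2^{\alpha_n}$ for each $n$. It flips $u_n$ if $u_{n-1}\ne u_{n+1}$.
   - A *tick at $n$*, with probability $\rho_3$ for each $n$. It performs the work move at cell $n$ if there is one, using a fresh sensor sample when $n=1$.
   - A *reversal attempt*, with probability $W\rho_3$. It selects among the at most $W$ available reversed work moves, or does nothing, so that each such move at cell $n$ has overall probability $\rho_3^{\alpha_n}$. For $n=1$, availability is determined by a fresh sensor sample.

**Lemma 2.4 (Reduction of a sweep).** *From any state, the laws of the current values after a sweep and after a reduced sweep differ by at most $CW^2\rho_1\rho_2$ in total variation.*

*Proof.* A layer draws its copies with probability proportional to the product of the weights of its bonds. A hot end uses $\nu_n$ and a cold end uses $\nu_n^{\alpha_n}\le\nu_n$. Layer 1 has the additional factor $g_x$. Copying all current values has total weight 1, so every normalizing constant is at least 1.

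When a hot end is updated, the current value is the cold copy, so the listed moves are made forwards. When a cold end is updated, they are made backwards.

Outcomes with a factor $\rho_4$ have total probability at most $\rho_4\sum_nK_n\le4W\rho_2^2$, by (4). We discard them.

Call diffusion and work moves, in either direction, *slow*. The outcomes with a slow move have weight $O(W\rho_2)$, summed over all layers. Hence two slow moves occur in one sweep with probability $O(W^2\rho_2^2)$. A slow move and a disposal, in either direction, occur together with probability $O(W\rho_1\rho_2)$. Slow moves change the normalizing constants by a factor $1+O(W\rho_2)$, so they change the disposal probabilities of step 1 by $O(W\rho_1\rho_2)$.

In a layer update conditioned on having no disposal in either direction, the weights factor into a motor part and a cell part. The motor step then has the same conditional law as in step 1 and is independent of the cell update. A given slow move is the only change to the cells with probability equal to its weight times $1-O(W\rho_2)$. Its neighbours then have their current values.

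For cell 1 the weight is averaged over the sensor symbol. Layer 1 draws this symbol in the first half of the sweep, from a law within $O(W\rho_2)$ of $g_x$. The symbol matters only for slow moves, so the resulting error is $O(W^2\rho_2^2)$.

Adding the contributions of the two ends of each bond gives the probabilities in step 2. Since $\rho_2\le\rho_1$, the errors sum to $O(W^2\rho_1\rho_2)$. ∎

Call a site $i\in\{0,\dots,N\}$ a *wall* if $u_i\ne u_{i+1}$. The number of walls is even, and it is zero exactly when there is no waste. An exchange at $n$ swaps the contents of sites $n-1$ and $n$. A disposal requires walls at $m-1$ and $m$, and removes both.

A *fault* is a reversed disposal, or a tick or reversal attempt made while walls are present. Before the first fault, the values $a_n$ change only at ticks, and they follow the one-way system exactly.

**Lemma 2.5 (Removal of waste).** *From any state with walls, the expected number of reduced sweeps until the next disposal or fault is at most $CN^3/\rho_2$.*

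*Proof.* Mark two walls and let the marks follow the exchanges. The unordered pair of marked sites is a symmetric irreducible Markov chain with $M\le(N+1)^2$ states. Its mean return times equal $M$. So if one state leads to another with probability $q$ in one step, the mean hitting time between them is at most $M/q$.

Every pair is joined to the target $\{m-1,m\}$ by at most $2N$ transitions, each of probability at least $\rho_2$. The target is therefore reached in mean time at most $2N(N+1)^2/\rho_2$.

Next, let the motor walk without jumps, and toss a coin with success probability $\rho_1/(1+\rho_1)$ at each hot half-step that starts at $L$. Let $\vartheta$ be the sweep of the first success. This is the time of the disposal if the marks remain at the target.

The expected number of tosses up to $\vartheta$ is at most $2/\rho_1$. A hot half-step has drift $p_+$ unless it starts at $L$, and a cold half-step has drift at least $-p_-$. The total displacement is at most $L$. Optional stopping at $\min(\vartheta,k)$, followed by $k\to\infty$, gives
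$$(p_+-p_-)\,\mathbb E\vartheta\le L+2/\rho_1 .$$
Since $1-G^{-\tau}\ge\tau/2$, we have
$$p_+-p_-\ge\tfrac14(G^{-1}-G^{-\alpha})\ge\frac{\tau}{8G}. \tag{5}$$
Thus $\mathbb E\vartheta\le CG^{11}L/\tau\le C/(G\rho_2)$, from any motor position.

The marks leave the target with probability at most $4\rho_2$ per sweep, independently of the motor. They leave before the disposal with probability at most $4\rho_2\,\mathbb E\vartheta\le1/2$, for large $C_0$. At most two visits to the target are therefore needed in expectation. ∎

**Lemma 2.6 (Faults are rare).** *Let $t=\lceil G/(N\rho_3)\rceil$. From any initial state, the probability of a fault within $t$ reduced sweeps is at most $C/G$.*

*Proof.* Stop the process at the first fault or after $t$ sweeps. Note that
$$t\le CG^7/\rho_2\le CG^{19}L/\tau. \tag{6}$$
Initially there are at most $N$ pairs of walls, and each tick adds at most one pair. The expected number of pairs ever present is thus at most $N+tN\rho_3\le3G$. This also bounds the expected number of disposals.

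**Ticks and reversal attempts.** Divide the sweeps that start with walls into periods, each ending at a disposal or when the process stops. There are no more periods than pairs. By Lemma 2.5 and the strong Markov property, the expected number of such sweeps is at most $CGN^3/\rho_2$.

Each contains a tick or a reversal attempt with probability at most $2W\rho_3$. Since $N\le W\le G$, these faults have probability at most
$$CGN^3W\rho_3/\rho_2\le C/G.$$

**Reversed disposals.** Put
$$\lambda=G^{\alpha-1},\qquad \kappa=\frac{1+G^{-\alpha}}{1+G^{-1}}.$$
As in (5), $1-\kappa\ge\tau/(4G)$. Let $U=\kappa\lambda^{-j}$ before a hot half-step, and $U=\lambda^{-j}$ before a cold one. Then $0\le U\le1$. Direct calculation gives
$$1-p_++p_+\lambda^{-1}=\kappa,\qquad 1-p_-+p_-\lambda=\kappa^{-1}.$$
So $U$ has zero drift, with two exceptions.

- A hot half-step at $j=L$ raises $U$ by $(1-\kappa)\lambda^{-L}$, and by at most 1 more if a disposal occurs.
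- A cold half-step at $j=0$ lowers $U$ by at least $1-\kappa$.

Let $V$ count the cold half-steps at $j=0$. Summing the expected increments gives
$$(1-\kappa)\,\mathbb EV\le1+3G+(1-\kappa)\,t\lambda^{-L}.$$
By (4) and (6), a reversed disposal has probability at most
$$\rho_1\,\mathbb EV\le CG^2\rho_1/\tau+t\rho_1^3\le CG^{-8}+CG^{-11}\tau^2L\le C/G .\qquad∎$$

**Lemma 2.7 (One step drives the whole chain).** *Suppose that the one-way system settles to $\pi$ within $\eta$ in $H$ ticks. Then, from any initial state and after any number of sweeps that is at least*
$$(WH/\eta)^C\,\tau^{-2}\log(2/\tau),$$
*the machine shows label 1 with probability within $2\eta$ of $\pi(x)$.*

*Proof.* Take $t$ as in Lemma 2.6. By Lemma 2.4 and (6), the first $t$ sweeps can be coupled with reduced sweeps, with failure probability at most
$$CtW^2\rho_1\rho_2\le CG^9\rho_1\le C/G.$$
By Lemma 2.6 the reduced process follows the one-way system, except with probability $C/G$.

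The number of ticks is binomial with mean at least $G\ge2H$. It is independent of the sequence of selected cells and sensor samples. By Chebyshev's inequality it is below $H$ with probability at most $4/G$.

Finally, the copy of $a_N$ in the last layer differs from the current value only if $a_N$ changed in the last half-sweep. This has probability $O(W\rho_2)$.

The additional errors sum to at most $C/G$, which is at most $\eta$ for large $C_0$. The estimate holds at time $t$ from every initial state, and hence at all later times. The bound on $t$ follows from (6). ∎

### 2.6 Solution of the descriptor length problem

The last lemma converts a machine back into a program. That noisy systems with finite memory can be evaluated in bounded space is a theme of [15]. We need the space to be linear.

**Lemma 2.8 (Evaluation in linear space).** *If a machine with descriptor length $\ell$ computes $f$, then $\mathrm{KS}(f)\le C\ell$.*

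*Proof.* We have $D,N\le\ell$, and the machine has $M\le2^\ell$ states. In a layer update, the energy of a unit above the minimum, divided by the temperature, has the form $k/q$. The integers $k\ge0$ and $q\ge1$ have $O(\ell)$ bits and can be computed in space $O(\ell)$.

Let $R=2^{C_1\ell}$, with $C_1$ a large integer constant. To update a layer, propose a uniform unit and accept it with probability
$$\Big(1-\frac1{qR}\Big)^{kR}=\exp\big(-k/q+O(k/R)\big),$$
repeating until a unit is accepted. This needs only fair coins and counters of $O(\ell)$ bits.

Each transition probability of a sweep is reproduced within a factor $e^{\pm\xi}$, where $\xi\le2^{O(\ell)}/R$. By the Markov chain tree theorem, steady-state probabilities change by a factor between $e^{-2M\xi}$ and $e^{2M\xi}$.

Every transition probability is at least $\zeta=2^{-2^{O(\ell)}}$, with a constant independent of $C_1$. After $i$ sweeps the distance from the steady state is at most $(1-\zeta)^i$. After each sweep, toss $R$ coins and stop with the current label if all show heads. For large $C_1$, the output law is within $1/12$ of that of the machine in its steady state.

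The resulting program contains the descriptor, has size $O(\ell)$, and errs with probability at most $1/4+1/12=1/3$. ∎

**Theorem 2.9 (the dichotomy).** *Let temperatures $\epsilon_1,\dots,\epsilon_{N+1}>0$ be given.*

*(a) If they are all equal, every machine has an output of the form (2). Computing $\mathrm{IP}$ then requires $K_1\ge2^{D/4}$, whatever the depth, the other widths and the weights.*

*(b) Suppose that they are not all equal. Take any program of size $s$ and expected running time at most $T$, and any $0<\eta<1/2$, with $N\ge C(s+\log(1/\eta))$. Then there is a machine with these temperatures and the following properties.*

- *Its widths satisfy $K_1\le CD^2$, $K_2\le CD$ and $K_n\le C$ for $n\ge3$, except that the bounds for two adjacent layers are multiplied by $C\tau^{-1}\log(2/\tau)$.*
- *For every $x\in\{0,1\}^D$ and every initial state, after*
$$(NT/\eta)^C\,\tau^{-2}\log(2/\tau)$$
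*or more sweeps, it shows label 1 with probability within $\eta$ of $\pi(x)$. In particular, $|P(x)-\pi(x)|\le\eta$.*

*Proof.* Part (a) is Lemma 2.1. For (b), apply Lemmas 2.3 and 2.7 with $\eta/2$ in place of $\eta$. Layer $n$ has at most $4|\Lambda_{n-1}||\Lambda_n|$ units, multiplied by $L+1$ at the ends of bond $m$. Also $W\le C(N+D^2)\le CN^2$. ∎

The function $\mathrm{IP}$ has a polynomial-time program of size $O(D)$. Changing the temperature of one layer by any fixed amount therefore reduces the number of parameters it needs from exponential to cubic in $D$, with convergence in polynomial time.

**Theorem 2.10 (the cost of a small temperature step).** *Let $K_1<2^{D/4}$. Suppose that for every $x$ and every initial state, the machine shows the label $\mathrm{IP}(x)$ after $t$ sweeps with probability at least $3/4$. Then, for every $\epsilon\ge\frac12\max_n\epsilon_n$,*
$$t\sum_{n=1}^{N+1}\Big(\frac{\epsilon}{\epsilon_n}-1\Big)^2(2+\log K_n)^2\ \ge\ \frac1{16}.$$

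*Proof.* Consider a second machine with the same energy and all temperatures equal to $\epsilon$. By Lemma 2.1 there is an $x$ for which its steady state shows $\mathrm{IP}(x)$ with probability at most $1/2$. Start both machines from this steady state.

After $t$ sweeps their laws differ by at least $1/4$ in total variation. By Pinsker's inequality, the relative entropy of the first trajectory law with respect to the second is at least $1/8$. By the chain rule and Lemma 2.2, it is at most twice the left-hand side of the claim. ∎

In particular, suppose that one layer of width $K$ has temperature $(1+\tau)\epsilon$ and all others have temperature $\epsilon$. Then
$$t\ge\frac{1}{16\,\tau^2(2+\log K)^2}.$$
If this is not one of the first two layers and $D$ is large, the machines of Theorem 2.9 satisfy $K_1<2^{D/4}$ and $\log K=O(\log(2/\tau))$. Their dependence on $\tau$ is therefore optimal up to logarithmic factors.

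**Theorem 2.11 (the descriptor length).** *Fix distinct positive rationals $\epsilon$ and $\epsilon'$. Let $\mathrm{DL}(f)$ be the least descriptor length of a machine that computes $f$ with all temperatures in $\{\epsilon,\epsilon'\}$. For every $f:\{0,1\}^D\to\{0,1\}$,*
$$C^{-1}\,\mathrm{KS}(f)\ \le\ \mathrm{DL}(f)\ \le\ C_{\epsilon,\epsilon'}\big(\mathrm{KS}(f)+D^3\big),$$
*where $C_{\epsilon,\epsilon'}$ depends only on the two temperatures. The upper bound is attained with exactly one layer at temperature $\epsilon'$.*

*Proof.* The lower bound is Lemma 2.8. In the rest of the proof, constants may depend on $\epsilon$ and $\epsilon'$.

A majority vote over a constant number of runs gives a program of size $s=O(\mathrm{KS}(f))$ and error at most $1/8$. It has $M\le2^{O(s)}$ configurations. It halts almost surely, so from each reachable configuration it halts within $M$ steps with probability at least $2^{-M}$. We can therefore take $T=M2^M$.

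Apply Theorem 2.9(b) with $\eta=1/8$, $N=O(s)$, and one layer at temperature $\epsilon'$. The machine has $O(s+D^3)$ parameters. By construction they take a bounded number of distinct values, so each position in the list takes $O(1)$ bits.

The entries of $w$ and $S$ take $O(\log(2D))$ bits. Each coupling is an integer combination of $\epsilon$ and $\epsilon'$, with coefficients of size $O(B+\log G)\le2^{O(s)}$. The list of values therefore takes $O(s)$ bits. ∎

For the final comparison, consider two other models with rational parameters and descriptors of $\ell$ bits.

- An *equilibrium Boltzmann machine* has binary units and a quadratic energy on an arbitrary graph. It computes $f$ if, with $x$ clamped, its Gibbs distribution gives an output unit the value $f(x)$ with probability at least $3/4$.
- A *deterministic EON* computes $f$ *with a margin* if every point whose value in (1) is within $2^{-\ell}$ of the minimum puts mass at least $3/4$ on the label $f(x)$.

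**Theorem 2.12 (conditional separation).** *Let $f_D$ be the restriction of a PSPACE-complete language to inputs of length $D$. Then $\mathrm{DL}(f_D)$ is bounded by a polynomial in $D$. If equilibrium Boltzmann machines, or deterministic EON with a margin, compute all $f_D$ with descriptors of polynomial length, then the polynomial hierarchy collapses.*

*Proof.* The first claim follows from Theorem 2.11.

For an equilibrium machine, an NP oracle finds the minimum energy. Divide the Gibbs weights by the largest one, and round them to multiples of $2^{-\ell-10}$ with error at most $2^{-\ell-10}$. There are at most $2^\ell$ states, so the total error is at most $2^{-10}$ of the partition function. After scaling, the rounded total weights of the two labels are #P functions. Stockmeyer's theorem approximates them well enough to decide $f_D(x)$ in polynomial time with a $\Sigma_2^p$ oracle.

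For EON, moving each coordinate by at most $y\le1$ changes (1) by at most $2^{O(\ell)}\sqrt y$. A grid in the product of simplices, with coordinates of $O(\ell)$ bits, therefore contains a point within $2^{-\ell-2}$ of the minimum value. Values on the grid can be computed to accuracy $2^{-\ell-2}$ in polynomial time. An NP oracle finds a grid point with the least computed value. Its true value is within $2^{-\ell}$ of the minimum, so it determines $f_D(x)$.

In either case the descriptor serves as advice, and $\mathrm{PSPACE}\subseteq\Sigma_3^p/\mathrm{poly}$. Yap's theorem gives the collapse. ∎

## 3 Methods

Besides standard facts about finite Markov chains, martingales and relative entropy, the proofs use four published results.

**Forster's theorem [16].** A real $M\times M$ matrix whose entries are nonzero and have the signs of a Hadamard matrix has rank at least $\sqrt M$.

**Markov chain tree theorem [17].** In an irreducible finite chain, the stationary probability of a state is proportional to the sum, over all spanning trees directed towards that state, of the product of the transition probabilities on the edges.

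**Stockmeyer's theorem [18].** For every fixed $\eta>0$, every #P function can be approximated within a factor $1+\eta$ in deterministic polynomial time with a $\Sigma_2^p$ oracle.

**Yap's theorem [19].** For $k\ge1$, if $\Pi_k^p\subseteq\Sigma_k^p/\mathrm{poly}$, then the polynomial hierarchy equals $\Sigma_{k+2}^p$.

## 4 Discussion

### 4.1 Key findings and implications

For the sampled architecture on binary inputs, the constant temperature profile is the only one that prevents universal computation with narrow layers. At equilibrium, all layers beyond the first contribute just two coefficients per centroid. With one temperature step, the same symmetric chain acts as a computer whose memory is proportional to its depth. At two fixed temperatures, its shortest descriptor matches the shortest program together with its memory, up to a constant factor and the input stage.

The dichotomy is discontinuous at $\tau=0$, but the dynamics are not. As the step shrinks, the convergence time grows like $\tau^{-2}$, up to logarithms, at the widths used here.

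The results support the diagnosis of [1] that equilibrium is a bottleneck. They also show that sampling matters. Under the assumptions of Theorem 2.12, the descriptor bound is lost when the stochastic machine is replaced by minimization of its mean-field functional.

### 4.2 Limitations and future directions

The weights are constructed from a program, and we do not show that any training procedure finds them. The polynomial exponents are large. For programs that need a very long time, the convergence bound is correspondingly long.

In units of temperature, our couplings grow like $\log(NT/(\eta\tau))$. Whether one temperature step suffices with couplings bounded independently of the depth remains open. It is also open whether the dichotomy holds when each layer passes on the average of a fixed number of samples, a model that lies between the machine studied here and deterministic EON.
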